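# Principal Component Analysis for Approximate Factor Models in Exponentially Wide Panels: Bias Correction, Asymptotic Normality, and Sharp Rate Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel of $n$ series and $T$ dates, the principal component estimator of the factors is asymptotically normal, and equivalent to least squares on the true loadings, provided that $\sqrt n/T\to0$. We determine how far this restriction can be relaxed under unknown serial and cross-sectional correlation. If the idiosyncratic autocovariances are $O(\rho^k)$ at lag $k$ and may change over time, an estimator with these properties exists if and only if $n\rho^T\to0$. A closed-form correction of the principal components attains this condition. Under stationarity the admissible exponential growth rate of $n$ doubles, and the new rate is again sharp. If, in addition, the factors have no hidden periodicities, no restriction between $n$ and $T$ is needed.

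## 1 Introduction

Suppose that we observe
$$x_{it}=\lambda_i'F_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,$$
where the loadings $\lambda_i$ and the factors $F_t$ are unobserved and have fixed, known dimension $r$. In matrix form, $X=F\Lambda'+E$, where $X$ and $E$ are $T\times n$ with rows $x_t'$ and $e_t'$. With known loadings one would estimate $F_t$ by
$$F_t^{\rm OLS}:=(\Lambda'\Lambda)^{-1}\Lambda'x_t .$$

Barigozzi (2022, Theorems 1 and 2), building on Bai (2003), shows that Principal Component Analysis (PCA) reproduces the infeasible least squares estimators of the loadings and the factors, up to a linear transformation, when $\sqrt T/n\to0$ and $\sqrt n/T\to0$. The first restriction concerns the loadings and holds automatically in a wide panel. The second concerns the factors and limits the number of series to $o(T^2)$.

The second restriction persists in later work. For pervasive factors, it is required by the factor limit theorems of Jiang, Uematsu, and Yamagata (2023, Theorem 4), Choi and Yuan (2024, Theorem 3.2), and Fan, Yan, and Zheng (2024, Corollary 2). The simultaneous inference of Zhang, Barigozzi, and Cho (2026, Assumption 9) needs a stronger one.

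The known ways around it use additional information. When errors are serially uncorrelated, one can correct the diagonal of $XX'$ (Zhang, Cai, and Wu, 2022; Agterberg, Lubberts, and Priebe, 2022; Yan, Chen, and Fan, 2024), or use fixed-$T$ factor analysis (Fortin, Gagliardini, and Scaillet, 2023). The diagonal correction extends to noise covariances with known sparse support (see also Zhao and Chen, 2026). The projections of Fan and Liao (2022) allow small $T$, but need weights that are informative about the loadings and independent of the errors.

**Contributions and outline.** We replace $\sqrt n/T\to0$ by sharp conditions, keeping the same limiting distribution. The estimator has to be modified, because the old condition is necessary for uncorrected PCA (Proposition 2). Under the geometric autocovariance bound of Barigozzi (2022, Assumption 2(b)), the results are as follows.

| Setting | Condition on $n,T\to\infty$ | Status |
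|---|---|---|
| Uncorrected PCA | $n=o(T^2)$ | known |
| Time-varying autocovariances | $n\rho^T\to0$ | necessary and sufficient (Theorem 1) |
| Stationary errors | $\limsup T^{-1}\log n<2\log(1/\rho)$ | sufficient, with sharp constant (Theorem 2) |
| Stationary errors, factors without hidden periodicities | none | Theorem 2 |

*Estimation and assumptions.* Section 2 defines two corrections of PCA, and Section 3 states the assumptions.

*Identification.* Section 4 gives limits that apply to every estimator.

*Asymptotic theory.* Section 5 derives convergence rates, and Section 6 proves the main theorems. Section 7 discusses inference.

*Proofs.* The propositions are proved in Appendix A and the lemmas in Appendix B.

**Notation.** We use $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $t$th coordinate vector of $\mathbb R^T$ is $\iota_t$. Positive constants $c,C$ do not depend on $n$, $T$, or the date. Limits are taken along a sequence with $n,T\to\infty$. Both the model and the deterministic date $t$ may vary along it. For random $a$, $O_P(a)$ means $a\,O_P(1)$.

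## 2 Estimation of the factors via corrected principal components

For a symmetric $T\times T$ matrix $B$, let $\mathrm{pc}(B)$ be $\sqrt T$ times the matrix of normalized eigenvectors for its $r$ largest eigenvalues. With $S:=XX'/n$, the PC estimator is $\widehat F:=\mathrm{pc}(S)$. Its bias comes from the first of the two matrices
$$\Omega:=\mathbb E[EE']/n,\qquad Z:=EE'/n-\Omega .$$

**Approach 1: instruments from the far end of the sample.** Take an integer $m\le T/8$ and the blocks
$$I_1:=\{1,\dots,m\},\qquad I_2:=\lfloor T/2\rfloor+I_1,\qquad I_3:=T-m+I_1 .$$
Let $\widehat\Lambda_a:=m^{-1}\sum_{s\in I_a}x_s\widehat F_s'$ and $P_{ab}:=\widehat\Lambda_a'\widehat\Lambda_b/n$. Regress $x_t$ on $\widehat\Lambda_2$, using the loadings from the more distant end as instruments:
$$g_t:=P_{a2}^{-1}\,\frac{\widehat\Lambda_a'x_t}{n},\qquad a=3\text{ if }t\le T/2,\quad a=1\text{ otherwise}.$$
Let $G$ have rows $g_t'$, and let $\widehat\Sigma$ be the symmetric part of $P_{23}P_{13}^{-1}P_{12}$. Our first estimator is
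$$\check F:=\mathrm{pc}(G\widehat\Sigma G').\tag{1}$$
The inverses exist with probability tending to one.

Identification from three blocks goes back to Anderson and Rubin (1956), and instrumental variables in factor analysis to Madansky (1964). Loadings from other subsamples are used as instruments by Anatolyev and Mikusheva (2022), and as weights by Fan and Liao (2022). Here the placement of the blocks gives the optimal rate condition, and the PC weights preserve the least squares limit.

**Approach 2: removing a Toeplitz matrix.** If $n\le T$, set $\widetilde F:=\widehat F$. Otherwise, let $\mathcal T_K$ be the space of symmetric Toeplitz $T\times T$ matrices that vanish at lags larger than $K$. Put $\tau:=T^{-1/5}$ and $M_0:=I_T-\widehat F\widehat F'/T$. Let $\widehat K$ be the largest $K\le T-1$ such that
$$\|M_0\Delta M_0\|_F\ge\tau\|\Delta\|_F\quad\text{for all }\Delta\in\mathcal T_K,\tag{2}$$
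with $\widehat K:=0$ if there is none. For $j=1,\dots,J:=1+\lceil\log_2\log n\rceil$, compute
$$\Delta_j\in\arg\min_{\Delta\in\mathcal T_{\widehat K}}\|M_{j-1}(S-\Delta)M_{j-1}\|_F,\qquad M_j:=I_T-\frac{\mathrm{pc}(S-\Delta_j)\,\mathrm{pc}(S-\Delta_j)'}{T}.\tag{3}$$
Our second estimator is $\widetilde F:=\mathrm{pc}(S-\Delta_J)$.

Checking (2) is an eigenvalue problem, and (3) is a linear regression with at most $T$ coefficients. Alternating between noise and signal follows Zhang, Cai, and Wu (2022). Invariance of the noise covariance is a classical device in array processing (Paulraj and Kailath, 1986; Vinogradova, Couillet, and Hachem, 2015).

## 3 Assumptions

Fix a positive, non-increasing, summable sequence $(\varrho_k)_{k\ge0}$ with $\varrho_0=1$. Then $k\varrho_k\to0$. The leading case is $\varrho_k=\rho^k$ with $0<\rho<1$.

**Assumption 1 (common component).**

(a) $\Lambda$ is deterministic, and $\Sigma_n:=\Lambda'\Lambda/n$ converges to a positive definite $\Sigma_\Lambda$.

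(b) $\mathbb E\|F_t\|^2\le C$. There is a positive definite $\Gamma^F$ such that $|I|^{-1}\sum_{s\in I}F_sF_s'\to_P\Gamma^F$ for every deterministic sequence of intervals $I\subseteq\{1,\dots,T\}$ with $|I|\to\infty$.

(c) The eigenvalues of $\Sigma_\Lambda\Gamma^F$ are distinct.

**Assumption 2 (idiosyncratic component).**

(a) $E$ has mean zero and is independent of $F$.

(b) $|\mathbb E[e_{it}e_{js}]|\le\varrho_{|t-s|}c_{ij}$, where the row and column sums of $(c_{ij})$ are at most $C$.

(c) For all $s,t$ and all intervals $I$, $\mathbb EZ_{st}^2\le C/n$ and $\mathbb E\|\sum_{s\in I}F_sZ_{st}\|^2\le C|I|/n$.

**Assumption 3 (central limit theorem).** At the date considered, $n^{-1/2}\Lambda'e_t\to_d\mathcal N(0,\Gamma_t)$.

These conditions follow Barigozzi (2022, Section 3). We do not require bounded loadings or stationarity. On the other hand, 1(b) and 2(c) impose on subintervals what is usually imposed on the whole sample. For strictly stationary factors, 1(b) is the usual condition. Part 2(c) corresponds to Bai (2003, Assumptions C.5 and F.1).

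The next two assumptions are used only for Approach 2.

**Assumption 4 (stationarity).** $\Omega$ is Toeplitz, and $\mathbb E(\sum_{s=1}^{T-k}Z_{s,s+k})^2\le C(T-k)/n$ for $0\le k<T$.

**Assumption 5 (no hidden periodicities).** $p_T:=\sup_{\omega\in\mathbb R}\|T^{-1}\sum_{s=1}^TF_se^{\mathrm is\omega}\|=o_P(1)$.

The moment bounds in Assumptions 2(c) and 4 follow from 1(b), 2(a), and
$$\mathbb E\langle A,Z\rangle^2\le C\|A\|_F^2/n\quad\text{for all deterministic }A.\tag{4}$$
In turn, (4) follows from 2(b) and the cumulant condition
$$\max_{s,t}\ n^{-1}\sum_{i,j}\sum_{u,v}|\mathrm{cum}(e_{is},e_{it},e_{ju},e_{jv})|\le C,$$
since the covariance matrix of $\sqrt n\,\mathrm{vec}(Z)$ then has bounded absolute row sums. In particular, (4) holds for Gaussian errors satisfying 2(b).

Assumption 5 holds if, for each $k\ge0$, $\hat\gamma_k:=T^{-1}\sum_{s\le T-k}F_s'F_{s+k}\to_P\gamma_k$, with $\gamma_k\to0$. Indeed, van der Corput's inequality gives $p_T^2\le2h^{-1}\sum_{|k|<h}|\hat\gamma_{|k|}|$ for every $h\le T$. This covers linear processes with summable coefficients and i.i.d. innovations.

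## 4 Identification of the factors in wide panels

Let $Q$ and $V$ contain the normalized eigenvectors and the decreasing eigenvalues of $(F'F/T)^{1/2}\Sigma_n(F'F/T)^{1/2}$. Define
$$H:=(F'F/T)^{1/2}Q,\qquad F_t^*:=H^{-1}F_t,\qquad F_t^o:=H^{-1}F_t^{\rm OLS},\qquad \xi_t:=F_t^o-F_t^*.$$
Stack these vectors as the rows of $F^*$, $F^o$, and $\xi$. Then $F^{*\prime}F^*/T=I_r$ and $H'\Sigma_nH=V$. The matrix $H$ appears in Barigozzi (2022, Proposition 8), and $F^*$ is the normalized target of Jiang, Uematsu, and Yamagata (2023).

Let $\Upsilon_0$ contain the normalized eigenvectors of $(\Gamma^F)^{1/2}\Sigma_\Lambda(\Gamma^F)^{1/2}$, in the same order. Aligning the signs of $Q$ with those of $\Upsilon_0$, Assumption 1 gives
$$H\to_P(\Gamma^F)^{1/2}\Upsilon_0 .\tag{5}$$
Also, $V$ converges to a diagonal matrix with distinct positive entries. As usual, the columns of $\mathrm{pc}(\cdot)$ are signed to have non-negative inner products with those of $F^*$.

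Call an estimator $\dot F$ *OLS-equivalent* under a set of assumptions if, for each sequence of models satisfying them, there are random matrices $\dot H$ with $\|\dot H\|+\|\dot H^{-1}\|=O_P(1)$ such that
$$\dot F_t-\dot H^{-1}F_t^{\rm OLS}=o_P(n^{-1/2})\quad\text{for every sequence of dates }t.\tag{6}$$
Call it *$\sqrt n$-consistent* if (6) holds with $O_P$ in place of $o_P$. Expansion (6) is what underlies Barigozzi's Theorem 2.

**Proposition 1.**

(a) If $\sqrt n\,\varrho_{\lfloor T/2\rfloor}\not\to0$, no estimator is OLS-equivalent under Assumptions 1–3. For $r=1$ and $\varrho_k=\rho^k$, this remains true when the factor is known to be i.i.d. standard normal.

(b) If $\sqrt n\,\varrho_T\not\to0$, no estimator is OLS-equivalent under Assumptions 1–4. For $r=1$, this remains true when the factor is strictly stationary with mean zero.

In either case, if the stated sequence is unbounded, no estimator is $\sqrt n$-consistent. If $\varrho_k=O(k^{-2})$, the first statements of (a) and (b) also hold when the loadings are restricted to be bounded.

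The two lags have a simple explanation. Without stationarity, a change in the factor at the middle date can be offset by changing one row and column of $\Omega$, whose longest lag is $T/2$. Under stationarity, the offsetting change in our construction extends to every lag in the sample.

## 5 Consistent estimation of the factors

We first record the bias of PCA. Its order is known from Bai (2003).

**Proposition 2.** Under Assumptions 1 and 2, there is a matrix $A=O_P(n^{-1}+T^{-1})$, not depending on $t$, such that
$$\widehat F_t=F_t^o+AF_t^*+\frac1TV^{-1}\sum_{s=1}^T\Omega_{ts}F_s^*+O_P\Big(\frac1n+\frac1{\sqrt{nT}}+\frac1{T^{3/2}}\Big).$$
In particular, $\widehat F_t-F_t^o=O_P(n^{-1}+T^{-1})$.

Take one i.i.d. Gaussian factor and MA(1) errors with a common nonzero coefficient. The sum then contains a multiple of $F^*_{t-1}+F^*_{t+1}$, which no transformation common to all dates can absorb. Hence PCA is OLS-equivalent only if $\sqrt n/T\to0$.

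Approach 1 replaces $T^{-1}$ by an autocovariance bound at a long lag.

**Proposition 3.** Under Assumptions 1 and 2, if $m\to\infty$ and $m\le T/8$, then
$$\check F_t-F_t^o=O_P\Big(\frac1n+\frac1{\sqrt{nm}}+\varrho_{\lfloor T/2\rfloor-2m}\Big).$$

For Approach 2 we must show that $\widehat K$ is large whatever the factor path. This follows from a deterministic inequality, whose proof quantifies Kronecker's classical link between finite rank and linear recurrences.

**Lemma 1.** Let $p,q$ be positive integers and $0\le K\le T-(2p+1)q$. For every $\Delta\in\mathcal T_K$ and every matrix $B$ of rank at most $p$,
$$\|\Delta-B\|_F\ge\Big(\frac q{4T}\Big)^{2p+1}\|\Delta\|_F .$$

The matrix $\Delta-M_0\Delta M_0$ has rank at most $2r$. Taking $p=2r$ and $q=\lceil4T\tau^{1/(4r+1)}\rceil$ therefore gives, for every sample,
$$\widehat K\ge K_T:=T-(4r+1)\big\lceil4T^{1-1/(20r+5)}\big\rceil=T(1-o(1)).\tag{7}$$

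**Proposition 4.** Under Assumptions 1, 2, and 4,
$$\widetilde F_t-F_t^o=O_P\Big(\frac1n+T^{2/5}\sqrt{\log T}\,\Big\{\frac1{\sqrt{nT}}+\varrho_{K_T}\Big\}\Big).$$
If Assumption 5 also holds, the term $\varrho_{K_T}$ can be omitted.

## 6 Asymptotic normality

The limiting covariance below is the one in Barigozzi (2022, Theorem 2):
$$\mathcal V_t:=\Upsilon_0'(\Gamma^F)^{-1/2}\,\Sigma_\Lambda^{-1}\Gamma_t\Sigma_\Lambda^{-1}\,(\Gamma^F)^{-1/2}\Upsilon_0 .$$

**Theorem 1.** Let $\inf_k\varrho_{k+1}/\varrho_k>0$. An OLS-equivalent estimator exists under Assumptions 1–3 if and only if
$$\sqrt n\,\varrho_{\lfloor T/2\rfloor}\to0.\tag{8}$$
When (8) holds, there is a choice of $m$, depending only on $n$, $T$, and $\varrho$, for which $\check F$ is OLS-equivalent and
$$\sqrt n\,(\check F_t-H^{-1}F_t)\to_d\mathcal N(0,\mathcal V_t).$$

**Proof.** Necessity is Proposition 1(a). For sufficiency, let $c_0$ be the infimum in the statement. Then $\varrho_{\lfloor T/2\rfloor-2m}\le c_0^{-2m}\varrho_{\lfloor T/2\rfloor}$. By (8), we can let $m\to\infty$ slowly enough that this bound is $o(n^{-1/2})$. Proposition 3 gives
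$$\sqrt n\,(\check F_t-H^{-1}F_t)=H^{-1}\Sigma_n^{-1}\frac{\Lambda'e_t}{\sqrt n}+o_P(1).$$
Now apply (5), Assumption 3, and Slutsky's theorem. $\square$

For $\varrho_k=\rho^k$, condition (8) is $n\rho^T\to0$. The choice $m=\lceil\sqrt T\rceil$ needs no knowledge of $\rho$ and works whenever $\limsup T^{-1}\log n<\log(1/\rho)$.

For $\varrho_k=(1+k)^{-\alpha}$ with $\alpha>1$, condition (8) is $n=o(T^{2\alpha})$, and $m=\lfloor T/8\rfloor$ attains it for every $\alpha$. By Proposition 1(b), stationarity alone does not relax this polynomial condition. It does relax the geometric one.

**Theorem 2.** Let Assumptions 1–4 hold. Then $\widetilde F$ is OLS-equivalent and
$$\sqrt n\,(\widetilde F_t-H^{-1}F_t)\to_d\mathcal N(0,\mathcal V_t)$$
in each of the following cases:

(a) $\varrho_k=\rho^k$ and $\limsup T^{-1}\log n<2\log(1/\rho)$;

(b) Assumption 5 holds, and $n,T\to\infty$ at arbitrary rates.

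Conversely, if $\varrho_k=\rho^k$ and $\limsup T^{-1}\log n>2\log(1/\rho)$, no estimator is $\sqrt n$-consistent under Assumptions 1–4.

**Proof.** In case (a), (7) shows that $\sqrt n\rho^{K_T}$ decays exponentially in $T$. In case (b), that term is absent. Since $T^{-1/10}\sqrt{\log T}\to0$, Proposition 4 gives $\widetilde F_t-F_t^o=o_P(n^{-1/2})$ in both cases. The limit follows as in Theorem 1. For the converse, $\sqrt n\rho^T$ is unbounded, so Proposition 1(b) applies. $\square$

## 7 Implications for inference

The matrix $H$ depends on neither the errors nor the estimator. Under the restrictions of Bai and Ng (2013), namely $F'F/T=I_r$ and $\Lambda'\Lambda$ diagonal with decreasing entries, it is a sign matrix. Theorems 1 and 2 then give limits centred at the factor itself. The loadings need no correction in wide panels, because their limit theorem requires only $\sqrt T/n\to0$ (Bai, 2003, Theorem 2).

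We have not treated the estimation of $\Gamma_t$, which depends on what is known about cross-sectional dependence. Also, Theorem 2(a) locates the stationary threshold on the exponential scale only. The exact condition at its boundary remains open.

## A Proofs of the propositions

Put $U:=F^*/\sqrt T$ and $M:=I_T-UU'$. Expanding $XX'/n$ gives
$$S=L+\Omega+N,\qquad L:=F^*VF^{*\prime},\qquad N:=F^*V\xi'+\xi VF^{*\prime}+Z.\tag{A1}$$

We write $a_s=\overline O_P(b)$ if $(|\mathcal D|^{-1}\sum_{s\in\mathcal D}\|a_s\|^2)^{1/2}=O_P(b)$ for every deterministic sequence of non-empty sets of dates $\mathcal D$. This covers single dates, blocks, and the whole sample.

We use Weyl's inequality and the following form of the Davis–Kahan theorem (Yu, Wang, and Samworth, 2015, Corollary 1). Let $v,\hat v$ be unit eigenvectors for the $j$th largest eigenvalues of symmetric matrices $B,\hat B$, with $v'\hat v\ge0$. If the $j$th eigenvalue of $B$ is at distance $\delta>0$ from the others, then $\|\hat v-v\|\le2^{3/2}\|\hat B-B\|/\delta$.

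### A.1 Proof of Proposition 1

We take $r=1$ until the last step, and $T$ large.

*Step 1: a testing argument.* Call $\Omega$ admissible if
$$\|\Omega-I_T\|\le1/2,\qquad|\Omega_{ss'}|\le2\varrho_{|s-s'|},\qquad|\Omega_{ss}-1|\le T^{-1/2}.$$
For $\theta=(f,\Omega)$, generate data with $F=f$, i.i.d. $\mathcal N(0,1)$ loadings, and, independently, i.i.d. $\mathcal N(0,\Omega)$ columns of $E$. The columns of $X$ are then i.i.d. $\mathcal N(0,ff'+\Omega)$.

Take two dates $t\ne u$. Suppose that a possibly random pair $\theta^l=(f^l,\Omega^l)$, $l=0,1$, satisfies:

- (P1) $f^0f^{0\prime}+\Omega^0=f^1f^{1\prime}+\Omega^1$.
- (P2) The law of each $\theta^l$ has density at most $C$ with respect to the product of a factor law satisfying Assumption 1(b) and a distribution on admissible matrices.
- (P3) $f^l_t,f^l_u\in[1,3]$, and the ratios $\psi^l:=f_t^l/f_u^l$ satisfy $\psi^1-\psi^0\ge c\epsilon$ for a deterministic $\epsilon>0$.

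We claim that OLS-equivalence forces $\sqrt n\epsilon\to0$.

With probability tending to one, $|\Sigma_n-1|\le n^{-1/4}$. Any deterministic such loadings, with any admissible $\Omega$ and a factor law from (P2), satisfy Assumptions 1–3. Let $\dot\psi:=\dot F_t/\dot F_u$. On the event $F_t,F_u\in[1,3]$, (6) implies
$$\dot\psi-F_t^{\rm OLS}/F_u^{\rm OLS}=o_P(n^{-1/2}).$$
This holds along every sequence of these models, hence uniformly over them. Integrating and using (P2), it also holds for data generated from $\theta^l$.

Given $\theta^l$ and $\Lambda$, the vector $\|\Lambda\|(F^{\rm OLS}-f^l)$ is $\mathcal N(0,\Omega^l)$. The delta method therefore gives
$$\sqrt n(\dot\psi-\psi^l)=\sigma_l\zeta+o_P(1),$$
where $\zeta$ is standard normal and independent of $(\theta^0,\theta^1)$, and $\sigma_l\in[c,C]$ is a function of $\theta^l$.

Thus $\mathrm P(\dot\psi\le\psi^0)\to1/2$ for $l=0$. For $l=1$, this probability stays bounded below $1/2$ along any subsequence on which $\sqrt n\epsilon$ is bounded away from zero. But by (P1), $(\theta^0,\theta^1,X)$ has the same law in both cases. This proves the claim.

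In the same way, $\sqrt n$-consistency would give $\dot\psi-\psi^l=O_P(n^{-1/2})$ for both $l$ under this common law, and hence $\sqrt n\epsilon=O(1)$.

*Step 2: part (a).* Take $t=\lceil T/2\rceil$, $u=1$, and $\epsilon=\varrho_{\lfloor T/2\rfloor}$. Let $f^0$ be the vector of ones, $f^1=f^0+\epsilon\iota_t$, and
$$\Omega^0=I_T,\qquad\Omega^1=I_T+f^0f^{0\prime}-f^1f^{1\prime}.\tag{A2}$$
Every date is within $\lfloor T/2\rfloor$ of $t$, and $T\epsilon\to0$. So $\Omega^1$ is admissible, and (P1)–(P3) hold with deterministic factors.

Now let $\varrho_k=\rho^k$ and $f\sim\mathcal N(0,I_T)$. Independently, draw $w$ uniformly from the box $\mathcal B=\prod_s[-b_s,b_s]$, where $b_s=c\rho^{|s-t|}$ for $s\ne t$ and $b_t=c\rho^{T/2}$. For small $c$, the matrix $\Omega(w):=I_T+\iota_tw'+w\iota_t'$ is admissible. The map
$$(f,w)\mapsto(\bar f,\bar w):=(f+\epsilon\iota_t,\ w-\epsilon f-\epsilon^2\iota_t/2)$$
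preserves both $ff'+\Omega(w)$ and Lebesgue measure. Moreover,
$$\mathrm P(\bar w\notin\mathcal B)\le\sum_s\frac{\mathbb E|\bar w_s-w_s|}{2b_s}\le C\epsilon\rho^{-T/2}.$$
Take $\epsilon=c_1\rho^{T/2}$ with $c_1$ small. Then the event $\{f_t,f_u\in[1,2],\ \bar w\in\mathcal B\}$ has probability bounded away from zero. Condition on it, and set $\theta^0=(f,\Omega(w))$ and $\theta^1=(\bar f,\Omega(\bar w))$. On this event the map changes the Gaussian density by a bounded factor, so (P2) holds. Conditions (P1) and (P3) hold by construction.

*Step 3: part (b).* Take $t=1$, $u=2$, $\epsilon=\varrho_T/6$, and $a_l=2+l\epsilon$. Let $f_s^l=a_l+a_l^{-1}(-1)^s$, and define $\Omega^l$ by (A2). The cross terms cancel, leaving
$$(\Omega^1-I_T)_{ss'}=a_0^2-a_1^2+(a_0^{-2}-a_1^{-2})(-1)^{s-s'}.$$
This matrix is Toeplitz, with entries at most $\varrho_T$ in absolute value. Hence $\Omega^1$ is admissible and Assumption 4 holds. Since $\psi^l=(a_l^2-1)/(a_l^2+1)$, (P3) holds.

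For (P2), use the factor $F_s=\eta_1a_l+\eta_2a_l^{-1}(-1)^s$, with independent symmetric signs $\eta_1,\eta_2$. It is strictly stationary with mean zero, satisfies Assumption 1(b), and equals $f^l$ with probability $1/4$.

*Step 4: bounded loadings.* Consider either pair satisfying (A2), and suppose that $\epsilon=O(T^{-2})$. Set
$$v=\frac{f^0-f^1}{2\epsilon},\qquad\mu=\frac{f^0+f^1}{2(1-\epsilon)},\qquad\Psi=\frac{f^0f^{0\prime}+I_T-\epsilon vv'}{1-\epsilon}-\mu\mu'.$$
The entries of $v$ are bounded, and those of $\mu-f^l$ and $\Psi-I_T$ are $O(\epsilon)$. In particular, $\|\Psi-I_T\|\to0$.

Let $y^l$ equal $(-1)^lv$ with probability $\epsilon$, and be $\mathcal N(\mu,\Psi)$ otherwise. Its mean is $f^l$ and its covariance is $\Omega^l$. For $\lambda_i\in\{-1,1\}$, let the $i$th column of $E$ be $\lambda_i(y_i^l-f^l)$, where the $y_i^l$ are independent copies of $y^l$.

A quadratic form in this column, with matrix $A$, has variance at most $C(1+\epsilon T^2)\|A\|_F^2$. The two terms come from the Gaussian component and the atom. Thus (4) holds.

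When $F=f^l$, the columns of $X$ are $\lambda_iy_i^l$. For independent symmetric signs $\lambda_i$, their law does not depend on $l$. Step 1 now applies, with Lyapunov's central limit theorem in place of exact normality.

*Step 5: general $r$.* Apply the construction to half of the series. Let the other half be noise-free and load, with bounded loadings, on $r-1$ further factors. Take these to be cosines with distinct frequencies in $(0,\pi)$, set to zero at dates $t$ and $u$, and scaled so that Assumption 1(c) holds. The argument is unchanged with $\dot\psi=\dot F_u'\dot F_t/\|\dot F_u\|^2$. $\square$

### A.2 Proof of Proposition 2

Apply Lemma 3 with $\Delta=0$, so that $\kappa\le C/T$. Since $\|\Omega\iota_t\|\le C$, replacing $\dot V^{-1}\dot F'$ by $V^{-1}F^{*\prime}$ in (B1) costs $O_P(T^{-1/2}(n^{-1/2}+T^{-1}))$. This gives the expansion. The last statement follows from $\mathbb E\|\sum_s\Omega_{ts}F_s\|\le C$. $\square$

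### A.3 Proof of Proposition 3

Let $d:=\lfloor T/2\rfloor-2m$ and $\eta:=n^{-1}+(nm)^{-1/2}+\varrho_d$. Completing the square in (A1) gives $S=F^oVF^{o\prime}+\Omega+Z-\xi V\xi'$. Hence
$$\widehat\Lambda_a'x_t/n=m^{-1}\sum_{s\in I_a}\widehat F_sS_{st}=R_aVF_t^o+y_{at},\tag{A3}$$
where
$$R_a:=\frac1m\sum_{s\in I_a}\widehat F_sF_s^{o\prime},\qquad y_{at}:=\frac1m\sum_{s\in I_a}\widehat F_s(\Omega_{st}+Z_{st}-\xi_s'V\xi_t).$$
By Lemma 3, $\widehat F_s-F_s^*=\overline O_P(n^{-1/2}+T^{-1/2})$. With Lemma 2 and Assumption 1(b), this gives $R_a\to_PI_r$.

Restrict $t$ to dates at distance at least $d$ from $I_a$. By the Cauchy–Schwarz inequality, the $\Omega$ term of $y_{at}$ is $\overline O_P(\varrho_d)$ and the $\xi$ term is $\overline O_P(n^{-1})$. The $Z$ term equals
$$H^{-1}\frac1m\sum_{s\in I_a}F_sZ_{st}+\frac1m\sum_{s\in I_a}(\widehat F_s-F_s^*)Z_{st}.$$
The first part is $\overline O_P((nm)^{-1/2})$ by Assumption 2(c). The second is $\overline O_P(n^{-1}+(nT)^{-1/2})$ by Cauchy–Schwarz. Thus $y_{at}=\overline O_P(\eta)$ over these dates.

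The three blocks are at mutual distance at least $d$. Multiplying (A3) by $\widehat F_t'$ and averaging over $I_b$ gives
$$P_{ab}=R_aVR_b'+O_P(\eta),\qquad a\ne b.$$
Every date is at distance at least $d$ from the block used to instrument it. Therefore
$$\bar F_t:=R_2'g_t=F_t^o+\overline O_P(\eta),\qquad\bar V:=R_2^{-1}\widehat\Sigma(R_2')^{-1}=V+O_P(\eta),$$
and $G\widehat\Sigma G'=\bar F\bar V\bar F'$.

By Lemma 2(i), $W:=\bar F'\bar F/T=I_r+O_P(\eta)$. With probability tending to one, (1) equals $\bar FW^{-1/2}\bar Q$, where $\bar Q$ contains the normalized eigenvectors of $W^{1/2}\bar VW^{1/2}=V+O_P(\eta)$. The Davis–Kahan theorem gives $\bar Q=I_r+O_P(\eta)$. Hence $\check F_t=F_t^o+O_P(\eta)$. $\square$

### A.4 Proof of Proposition 4

For $n\le T$ the claim follows from Proposition 2, so let $n>T$. Let $R$ be the part of $\Omega$ at lags larger than $\widehat K$, and put
$$\bar\varrho:=\varrho_{\widehat K}\,1\{\widehat K<T-1\},\qquad\sigma:=(nT)^{-1/2}+\bar\varrho .$$
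The entries of $R$ are at most $C\bar\varrho$ in absolute value. By (7), for large $T$ we have $n^{-1}\le\sigma\le C/T$. Define
$$D_j:=\Delta_j-(\Omega-R)\in\mathcal T_{\widehat K},\qquad d_j:=\|D_j\|_F/T,\qquad\theta_j:=\|M_j-M\|.$$

*Step 1: noise bounds.* Let $\Pi$ be the orthogonal projection onto $\mathcal T_{T-1}$. It averages each diagonal of a symmetric matrix, so Assumption 4 gives $\mathbb E\|\Pi Z\|_F^2\le CT/n$. Together with Lemma 2, this shows that, for large $C$, with probability arbitrarily close to one,
$$\|N\|_F/T\le Cn^{-1/2},\qquad(\|\Pi Z\|_F+\|ZU\|_F)/T\le C(nT)^{-1/2},$$
and the entries and gaps of $V$ lie in $[1/C,C]$. Steps 2 and 3 are deterministic on this event.

Since $S-\Delta_j=L+N+R-D_j$, the Davis–Kahan theorem gives
$$\theta_0\le CT^{-1/2},\qquad\theta_j\le C(n^{-1/2}+\sigma+d_j)\quad(j\ge1).\tag{A4}$$

*Step 2: one iteration.* Suppose that $\theta_j+\theta_0\le\tau/4$. By (2), $\|M_j\Delta M_j\|_F\ge(\tau/2)\|\Delta\|_F$ on $\mathcal T_{\widehat K}$. The normal equations of (3), tested against $D_{j+1}$, read
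$$\|M_jD_{j+1}M_j\|_F^2=\langle D_{j+1},M_j(L+N+R)M_j\rangle .$$
We have $\|M_jLM_j\|_F\le CT\theta_j^2$ and $\|R\|_F\le CT\bar\varrho$. Since $MNM=MZM$,
$$\|M_jNM_j-Z\|_F\le2\theta_j\|N\|_F+2\|ZU\|_F .$$
Finally, $\langle D_{j+1},Z\rangle=\langle D_{j+1},\Pi Z\rangle$. Using $2\theta_jn^{-1/2}\le\theta_j^2+\sigma$, we obtain
$$d_{j+1}\le C\tau^{-2}(\theta_j^2+\sigma).\tag{A5}$$

*Step 3: convergence.* Under the condition of Step 2, (A4) and (A5) give $\theta_{j+1}\le a\theta_j^2+b$, where
$$a=C\tau^{-2},\qquad b=C(n^{-1/2}+\tau^{-2}\sigma)=O(T^{-1/2}).$$
For large $T$ we have $8ab\le1$, $2a\theta_0\le e^{-1}$, and $2b+2\theta_0\le\tau/4$. By induction,
$$\theta_j\le2b+(2a\theta_0)^{2^j}/(2a).$$
Indeed, this bound implies the condition of Step 2, and $(x+y)^2\le2x^2+2y^2$ then gives the bound for $j+1$.

Since $2^{J-1}\ge\log n$, it follows that $\theta_{J-1}^2\le C(n^{-1}+\tau^{-4}\sigma^2)\le C\sigma$. By (A5), $d_J=O_P(\tau^{-2}\sigma)$.

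*Step 4: a single date.* Apply Lemma 3 with $\Delta=\Delta_J$. Then $\Xi=R-D_J$ and $\kappa=O_P(\tau^{-2}\sigma)=O_P(T^{-3/5})$. We get $\|\widetilde F-F^*\|_F=O_P(1)$ and
$$\widetilde F_t-F_t^o=T^{-1}\dot V^{-1}\widetilde F'(R-D_J)\iota_t+O_P(\tau^{-2}\sigma).$$
The $R$ term is $O_P(\bar\varrho)$.

Because $D_J$ is Toeplitz, $\sum_s(T-|t-s|)[D_J]_{st}^2\le\|D_J\|_F^2$. By Cauchy–Schwarz,
$$T^{-1}\|\widetilde F'D_J\iota_t\|\le d_J\Big(\sum_s\frac{\|\widetilde F_s\|^2}{T-|t-s|}\Big)^{1/2}=O_P\big(d_J\sqrt{\log T}\big).$$
The last step uses $\|\widetilde F-F^*\|_F=O_P(1)$ and $\mathbb E\sum_s\|F_s\|^2/(T-|t-s|)\le C\log T$.

Thus $\widetilde F_t-F_t^o=O_P(\tau^{-2}\sigma\sqrt{\log T})$. By (7), $\bar\varrho\le\varrho_{K_T}$. Under Assumption 5, Lemma 4 gives $\mathrm P(\bar\varrho=0)\to1$. $\square$

## B Auxiliary results

**Proof of Lemma 1.** Write $\Delta_{ts}=\delta_{t-s}$, and extend $\delta$ by zero to $\mathbb Z$. Let $Y:=\Delta-B$.

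For $1\le t\le q$, put $t':=t+T-(2p+1)q$, and consider the two families of rows $\{t+jq\}$ and $\{t'+jq\}$, $0\le j\le2p$. As $t$ varies, each row is used at most twice. So for some $t$, the squared norms of these rows of $Y$ sum to at most $2\|Y\|_F^2/q$.

The equations
$$\sum_ja_jB_{t+jq,\cdot}=0,\qquad\sum_ja_jB_{t'+jq,\cdot}=0$$
impose at most $2p$ independent constraints on $a\in\mathbb R^{2p+1}$. Choose a solution with $\|a\|=1$, and set $b_k:=\sum_ja_j\delta_{k+jq}$.

For $1\le s\le T$ we have $b_{t-s}=\sum_ja_jY_{t+jq,s}$, and likewise with $t'$. These indices cover $[t-T,t'-1]$. That interval contains $[-K-2pq,K]$, and hence the support of $b$. By Cauchy–Schwarz,
$$\|b\|^2\le2\|Y\|_F^2/q .$$

It remains to bound $\|b\|$ from below. Let $(\mathcal Su)_k:=u_{k+q}$ and $\ell:=\lfloor2T/q\rfloor$. If $u$ is supported in $[-K-2pq,K]$, then $u$ and $\mathcal S^\ell u$ have disjoint supports. Factoring $\mathcal S^\ell-z^\ell$ gives, for every $z\in\mathbb C$,
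$$\max(1,|z|)^\ell\|u\|\le\|(\mathcal S^\ell-z^\ell)u\|\le\ell\max(1,|z|)^{\ell-1}\|(\mathcal S-z)u\| .$$
Hence $\|(\mathcal S-z)u\|\ge(1+|z|)\|u\|/(2\ell)$.

Write $\sum_ja_jz^j=a_d\prod_{i\le d}(z-z_i)$, where $d\le2p$ is the degree. Then $|a_d|\prod_i(1+|z_i|)\ge\sum_j|a_j|\ge1$. Applying the last inequality to one factor at a time gives
$$\|b\|\ge(2\ell)^{-2p}\|\delta\|\ge\big(q/(4T)\big)^{2p}\|\delta\| .$$
The lemma follows from $\|\Delta\|_F^2\le T\|\delta\|^2$ and $\sqrt{q/(2T)}\ge q/(4T)$. $\square$

**Lemma 2.** Under Assumptions 1 and 2:

(i) $F_s^*=\overline O_P(1)$, $\xi_s=\overline O_P(n^{-1/2})$, and $F^{*\prime}\xi/T=O_P((nT)^{-1/2})$;

(ii) $T^{-1/2}Z\iota_s$ and $T^{-1/2}N\iota_s$ are $\overline O_P(n^{-1/2})$, and $T^{-1}F^{*\prime}Z\iota_s=\overline O_P((nT)^{-1/2})$;

(iii) $|\Omega_{st}|\le C\varrho_{|s-t|}$ and $\|\Omega\|\le C$.

In particular, $\|N\|_F/T=O_P(n^{-1/2})$ and $\|ZU\|_F/T=O_P((nT)^{-1/2})$.

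**Proof.** Assumption 2(b) gives (iii). It also shows that the covariance matrix of $\mathrm{vec}(E)$ has bounded absolute row sums, so $\mathbb E(a'Eb)^2\le C\|a\|^2\|b\|^2$ for deterministic $a,b$. Using independence, $\mathbb E\|\Lambda'e_s\|^2\le Cn$ and $\mathbb E\|F'E\Lambda\|^2\le CnT$.

Since $N_{st}=(F_s'\Lambda'e_t+F_t'\Lambda'e_s)/n+Z_{st}$, we also have $\mathbb EN_{st}^2\le C/n$. Parts (i) and (ii) follow from these bounds, Assumptions 1(b) and 2(c), (5), and Markov's inequality. $\square$

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $\Delta$ be a random symmetric matrix, put $\Xi:=\Omega-\Delta$, and suppose that $\kappa:=\|\Xi\|/T=o_P(1)$. Let $\dot F:=\mathrm{pc}(S-\Delta)$, with corresponding eigenvalues $T\dot V$. Put $\epsilon:=n^{-1/2}+\kappa$ and $\nu:=n^{-1}+(nT)^{-1/2}+\kappa$. Then
$$T^{-1/2}\|\dot F-F^*\|_F+\|\dot V-V\|=O_P(\epsilon),$$
and, for a matrix $A=O_P(\nu)$ not depending on $t$,
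$$\dot F_t=F_t^o+AF_t^*+T^{-1}\dot V^{-1}\dot F'\Xi\iota_t+O_P\big((nT)^{-1/2}+n^{-1/2}\epsilon\big).\tag{B1}$$
Moreover, $\widehat F_s-F_s^*=\overline O_P(n^{-1/2}+T^{-1/2})$.

**Proof.** The first bound follows from Weyl's inequality and the Davis–Kahan theorem, since $\|S-\Delta-L\|/T=O_P(\epsilon)$.

Let $B:=\dot F'F^*/T$ and $A:=\dot V^{-1}(B+\dot F'\xi/T)V-I_r$. As in Bai (2003), the eigenvector equation gives the identity
$$\dot F_t=(I_r+A)F_t^*+\dot V^{-1}BV\xi_t+T^{-1}\dot V^{-1}\dot F'(Z+\Xi)\iota_t.\tag{B2}$$
Multiply it by $F_t^{*\prime}$ and average over $t$. Lemma 2 gives $B=I_r+A+O_P(\nu)$.

Also, $\dot F'\xi/T=O_P((nT)^{-1/2}+n^{-1/2}\epsilon)=O_P(\nu)$. Hence $\dot VB-BV=O_P(\nu)$. Since the limiting eigenvalues are distinct, the off-diagonal entries of $B$ are $O_P(\nu)$. For the diagonal entries,
$$0\le1-B_{kk}\le\|\dot F-F^*\|_F^2/(2T)=O_P(\epsilon^2)=O_P(\nu).$$
Therefore $A=O_P(\nu)$.

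In (B2), $\dot V^{-1}BV=I_r+O_P(\epsilon)$. Writing $\dot F=F^*+(\dot F-F^*)$ and using Lemma 2(ii) gives $T^{-1}\dot F'Z\iota_t=O_P((nT)^{-1/2}+n^{-1/2}\epsilon)$. This proves (B1).

The last claim follows from (B2) with $\Delta=0$, because $T^{-1}\|\widehat F'(Z+\Omega)\iota_s\|\le T^{-1/2}(\|Z\iota_s\|+C)$. $\square$

**Lemma 4.** Under Assumptions 1, 2, and 5, $\mathrm P(\widehat K=T-1)\to1$.

**Proof.** Choose deterministic positive integers $h=o(T)$ such that $p_T\sqrt{T/h}=o_P(1)$. Split $\Delta\in\mathcal T_{T-1}$ as $\Delta^{(1)}+\Delta^{(2)}$, where $\Delta^{(1)}$ retains the entries $\delta_k$ at lags $|k|\le T-h$.

Each of these lags occurs at least $h$ times. Parseval's identity gives
$$\|\Delta^{(1)}F\|_F^2\le T^2p_T^2\sum_{|k|\le T-h}\delta_k^2\le T^2p_T^2\|\Delta\|_F^2/h .$$
Only the first and last $h$ columns of $\Delta^{(2)}$ can be nonzero. So $\|\Delta^{(2)}F\|_F\le O_P(\sqrt h)\|\Delta\|_F$, uniformly in $\Delta$.

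By (5), it follows that $\sup_\Delta\|\Delta U\|_F/\|\Delta\|_F=o_P(1)$. Lemma 3 gives $\|M_0-M\|=o_P(1)$. Hence, uniformly over $\mathcal T_{T-1}$,
$$\|M_0\Delta M_0\|_F\ge(1-2\|M_0-M\|)\|\Delta\|_F-2\|\Delta U\|_F\ge(1-o_P(1))\|\Delta\|_F .$$
Thus (2) holds for $K=T-1$ with probability tending to one. $\square$
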